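# A Four-Thirds Law for Intrinsic Dimensionality Estimation of High Dimension, Low Sample Size Data

Claude

*Autonomous unpublished manuscript*

**Abstract** In high dimension, low sample size (HDLSS) data, the noise may be uncorrelated with the signal without being independent of it. We determine the minimax sample size for estimating the intrinsic dimension (ID) of such data, with its exact constant, under bounded kurtosis. Let $\lambda$ be the weakest signal eigenvalue, $z$ its standardized score, and $\psi$ the sum of the squared noise eigenvalues. Gaussian theory places the phase transition at $n=\psi/\lambda^2$. For sign-symmetric scores and separated spikes, we show that arbitrary dependence moves it to $n=\psi/\{\lambda^2(E|z|^{4/3})^3\}$. Above this value, a polynomial-time method consistently estimates ID and every signal eigenvalue. Below it, no estimator of ID is uniformly consistent.

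**Key Words:** Cross-data matrix; HDLSS; Least favourable noise; Phase transition; Spiked covariance model.

## 1. INTRODUCTION

Dimension reduction starts with a decision on how many dimensions to keep. For HDLSS data, this decision rests on a few observations in which the accumulated noise can be far larger than the signal. The size of the noise may also change between observations, and it may depend on the signal.

One line of work on this problem makes few distributional assumptions. Yata and Aoshima (2010a) defined ID as the number of population eigenvalues above a level $d^\gamma$, where $d$ is the dimension. They estimated it from the product of two independent sample covariance matrices. Their estimator is consistent under a fourth moment condition when $\gamma>1/2$. For $1/4<\gamma\le1/2$, they stated consistency for Gaussian data with $n/d^{2-4\gamma}\to\infty$. The idea grew into the cross-data-matrix methodology (Yata and Aoshima 2010b, 2013), which gives sufficient conditions on the order of $n$.

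A second line locates phase transitions exactly. See Baik et al. (2005), Baik and Silverstein (2006), Onatski et al. (2013) and Perry et al. (2018). Ding et al. (2020) reached the Gaussian threshold in spiked matrix models with independent heavy-tailed noise entries. Additive noise with a variance profile was studied by Guionnet et al. (2022), Hong et al. (2023), Bao et al. (2026) and Landa et al. (2026). Dinh et al. (2026) allow dependence between signal and noise, but assume concentration of quadratic forms, which excludes a random noise amplitude. To our knowledge, the transition has not been located when the noise may depend arbitrarily on the signal. We locate it here, and it differs from the Gaussian one.

Let $x_1,\dots,x_n$ be independent copies of $x\in\mathbb R^d$, which has mean zero and covariance matrix $\Sigma$. Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_i$. All limits are taken as $d\to\infty$ and $n=n(d)\to\infty$. The model of Yata and Aoshima (2010a) is

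$$\lambda_i=a_id^{\alpha_i}\quad(i\le m),\qquad \lambda_j=c_j\quad(j>m),\tag{1}$$

where $m$ is fixed, $a_i,\alpha_i>0$, and the $c_j$ are bounded. For $\gamma>0$ different from every $\alpha_i$, ID is $k=\#\{i:\alpha_i>\gamma\}$. Write

$$y=(v_1^Tx,\dots,v_k^Tx)^T,\quad \Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k),\quad z=\Lambda^{-1/2}y,\quad \xi=x-\sum_{i\le k}(v_i^Tx)v_i .$$

We call $y$ the signal, $z$ the scores and $\xi$ the noise. Put $\Gamma=E\xi\xi^T$ and $\psi=\mathrm{tr}\,\Gamma^2=\sum_{i>k}\lambda_i^2$. Our only distributional assumption for estimation is the following.

**(A1)** There is a constant $M$ such that $E(u^Tx)^4\le M(u^T\Sigma u)^2$ for all $u\in\mathbb R^d$.

Yata and Aoshima (2010a) impose this bound only along the eigenvectors, so (A1) is stronger than their condition for $\gamma>1/2$. It is much weaker than the normality they use for $\gamma\le1/2$. It requires neither independent components nor concentration of the length of $x$.

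Under the conditions of Corollary 3.1, the critical sample size is

$$n_*=\frac{\psi}{\lambda_k^2\,(E|z_k|^{4/3})^3}.\tag{2}$$

One estimator attains it without knowledge of $k$, $M$, the spectrum or the distribution.

Several of our tools are borrowed. Averages over cycles of inner products were used by Li et al. (2014) and Kong and Valiant (2017) to estimate spectral moments. Long cycles and self-avoiding walks were used to reach sharp thresholds by Mossel et al. (2015) and Ding et al. (2020). Evaluating such averages through random splits is the color-coding idea of Alon et al. (1995). The lower bound uses the second moment method, as in Perry et al. (2018). The new ingredients are a weight and a least favourable noise that match exactly, a sharp variance bound for cycles under (A1) alone, and a determinantal statistic that tolerates spikes of different orders.

Section 2 gives the estimator and its consistency. Section 3 gives the matching lower bound, and Section 4 evaluates (2) in examples. Proofs are in the appendix.

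## 2. ESTIMATION OF ID

We work in a setting wider than (1). The experimenter chooses a level $t\ge0$. For a fixed but unknown $k\ge0$, put $\nu=(\psi/n+t^2)^{1/2}$ and assume:

**(A2)** $\nu>0$, and $\lambda_{k+1}=O(n^{-\delta}\nu)$ for some $\delta>0$.

Under (1), this holds with $t=d^\gamma$ whenever $n\le d$. We measure the strength of the signal by

$$\rho=\min_{u\in\mathbb R^k,\ |u|=1}\big(E|u^Ty|^{4/3}\big)^{3/2},\tag{3}$$

where $|\cdot|$ is the Euclidean norm, and $\rho=\infty$ if $k=0$. With the $L^2$ norm in place of the $L^{4/3}$ norm, (3) would equal $\lambda_k$.

Choose integers $\ell=\ell(n)\to\infty$ with $\ell=O(\log\log n)$. The method has three steps.

*Step 1.* Let $r=\lfloor n^{1/2}\rfloor$ and $b=\lfloor n^{1/6}\rfloor$. Set aside disjoint pilot data matrices $X_1,X_2,X_3$ with $r,b,r$ columns. Let $Q$ be the orthogonal projection onto the column space of $X_1^TX_2$, and put

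$$\hat s(x)=|(I_r-Q)X_1^Tx|^2/(rn).$$

Let $\hat\nu^2$ be $t^2$ plus the average of $\hat s$ over the columns of $X_3$. If $\hat\nu=0$, set $\hat k=0$. Otherwise define

$$\omega(x)=\{\hat s(x)+t^2+\hat\nu^2/\ell\}^{-1/2},\qquad \chi(x)=1\{\omega(x)^{-2}\le\ell\hat\nu^2\}.\tag{4}$$

*Step 2.* From the other $N=n-2r-b$ observations, draw disjoint groups $J_0,\dots,J_\ell$ of size $n'=\lfloor N/(\ell+1)\rfloor$ uniformly at random. Put

$$S_0=\frac1{n'}\sum_{j\in J_0}\chi(x_j)x_jx_j^T,\qquad S_a=\frac1{n'}\sum_{j\in J_a}\omega(x_j)x_jx_j^T\quad(1\le a\le\ell).$$

Let $e_p(A)$ be the sum of the principal $p\times p$ minors of $A$, with $e_0=1$. Define $T_{pq}$ by

$$e_p\{S_1S_2\cdots S_\ell(I_d+\zeta S_0)\}=\sum_qT_{pq}\zeta^q.\tag{5}$$

Let $D_{pq}$ be the average of $T_{pq}$ over $n$ independent draws of the groups, and write $D_p=D_{p0}$.

*Step 3.* Put

$$\hat k=\min\{p\ge0:\ D_{p+1}\le\ell D_p\}.$$

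This is well defined, since $D_0=1$ and $D_p=0$ for $p>n'$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_{\hat k}$ be the moduli of the roots of $\sum_{q=0}^{\hat k}(-1)^qD_{\hat kq}\zeta^{\hat k-q}$. Set $\hat\lambda_j=0$ for $j>\hat k$.

**Theorem 2.1.** *Assume (A1), (A2) and*

$$\liminf\rho/\nu>1.\tag{6}$$

*Then $P(\hat k=k)\to1$.*

**Theorem 2.2.** *Under the same assumptions, $\hat\lambda_j/\lambda_j\to1$ in probability for $j=1,\dots,k$.*

The signal eigenvalues may coincide, and $\lambda_1/\lambda_k$ may grow at any rate.

**Remark 1.** The exponent $4/3$ arises as follows. The function $\hat s$ estimates $s(x)=\xi^T\Gamma\xi/n$. Weighting by $s^{-1/2}$ keeps the noise contribution to $D_p$ polynomial in $\ell$, whatever the dependence (Lemma 4). The signal contributes through the $\ell$th power of $G=E\{\omega(x)yy^T\}$. Hölder's inequality gives

$$\big(E|u^Ty|^{4/3}\big)^{3/2}\le(u^TGu)\,(E\omega^{-2})^{1/2}.\tag{7}$$

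Since $E\omega^{-2}$ is close to $\nu^2$, condition (6) puts every eigenvalue of $G$ above one.

Hölder's inequality also gives $EY^2\le(E|Y|^{4/3})^{3/4}(EY^4)^{1/4}$. Hence

$$EY^4\le\kappa(EY^2)^2\quad\text{implies}\quad(E|Y|^{4/3})^{3/2}\ge\kappa^{-1/2}EY^2.\tag{8}$$

In particular, $M^{-1/2}\lambda_k\le\rho\le\lambda_k$ for $k\ge1$. Thus $d^\gamma=o(\rho)$ under (1), and we obtain the following.

**Corollary 2.1.** *Assume (1), (A1) and $n\le d$, and take $t=d^\gamma$. Both theorems apply if $\liminf n\rho^2/\psi>1$. In particular, they apply if $E(u^Tz)^4\le\kappa$ for all unit vectors $u\in\mathbb R^k$ and $\liminf n\lambda_k^2/\psi>\kappa$.*

The constant $M$ does not enter these conditions. The same estimator also adapts to independent noise.

**Corollary 2.2.** *If $\xi$ is independent of $y$, both theorems hold with $\lambda_k$ in place of $\rho$ in (6).*

**Remark 2.** With $\ell=2$, unit weights and one split, $S_1S_2$ is the matrix of Yata and Aoshima (2010a). As there, (5) can be computed from $n'\times n'$ cross-data matrices, so the method runs in time polynomial in $n$ and $d$. If $n^{1+\delta}\lambda_{k+1}^2=O(\psi)$ for some $\delta>0$ and $\psi>0$, one may take $t=0$ and specify no level. The results are asymptotic, and we make no claim about small samples.

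## 3. LOWER BOUND

Fix eigenvalues obeying (1) with $k\ge1$, and let $n\le d$. Fix a law $F$ on $\mathbb R^k$ with mean zero, identity covariance and finite fourth moments. Assume that $F$ is unchanged when the sign of the last coordinate is reversed. Put $\mu=E_F|z_k|^{4/3}$ and $n_*=\psi/(\lambda_k^2\mu^3)$.

We consider two classes of sequences of centered distributions satisfying (A1).

- In $\mathcal P_1$, the eigenvalues $\lambda_i'$ satisfy $\lambda_i'/\lambda_i\to1$ for $i\le k$ and $\lambda_{i+1}\le\lambda_i'\le\lambda_i$ for $i>k$, where $\lambda_{d+1}=0$. The law of the $k$ leading scores converges to $F$.
- In $\mathcal P_0$, the eigenvalues are the given ones with $\lambda_k$ replaced by zero. The $k-1$ leading scores have the corresponding marginal law of $F$.

At level $d^\gamma$, ID is $k$ in $\mathcal P_1$ and $k-1$ in $\mathcal P_0$.

**Theorem 3.1.** *Assume that $\theta=\limsup n/n_*<1$. There is $P_0\in\mathcal P_0$ such that, for every estimator $\tilde k$, some $P_1\in\mathcal P_1$ satisfies*

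$$\liminf\{P_0(\tilde k\ne k-1)+P_1(\tilde k\ne k)\}\ge\tfrac12\sqrt{1-\theta}.$$

*The constant in (A1) for $P_0$ and $P_1$ depends only on $F$.*

The least favourable noise is a Gaussian vector multiplied by $|z_k|^{2/3}/\sqrt\mu$. This is the amplitude that gives equality in (7) for the weight $s^{-1/2}$ and the $k$th direction.

**Corollary 3.1.** *Assume that $\alpha_{k-1}>\alpha_k$, or that $F$ is spherically symmetric (which is automatic when $k=1$). Take $t=d^\gamma$.*

(I) *If $\liminf n/n_*>1$, then $\hat k$ and the estimated signal eigenvalues are consistent throughout $\mathcal P_0\cup\mathcal P_1$.*

(II) *If $\limsup n/n_*<1$, then no estimator of ID is consistent throughout $\mathcal P_0\cup\mathcal P_1$.*

**Remark 3.** Theorems 2.1 and 2.2 need no symmetry. We do not claim that (6) is necessary for a prescribed asymmetric law of the scores.

## 4. EXAMPLES

The ratio of $n_*$ to the Gaussian value $\psi/\lambda_k^2$ is $\mu^{-3}$.

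| Law of $z_k$ | $\mu^{-3}$ |
|---|---|
| $\pm1$ with equal probabilities | $1$ |
| Uniform | $343/243\approx1.41$ |
| Normal | $\pi^{3/2}/\{4\,\Gamma(7/6)^3\}\approx1.74$ |
| Laplace | $4/\Gamma(7/3)^3\approx2.37$ |
| $\pm\sqrt\kappa$ with probability $1/(2\kappa)$ each, otherwise $0$ | $\kappa$ |

In the table, $\Gamma(\cdot)$ is the gamma function. By Jensen's inequality, the first row is the only symmetric law for which dependence costs nothing. The last row, with $k=1$, shows that the constant $\kappa$ in Corollary 2.1 is best possible for every $\kappa\ge1$.

For a concrete case, let $\lambda_1=d^{1/3}$, $\lambda_2=\dots=\lambda_d=1$ and $1/4<\gamma<1/3$, with a normal leading score. Then $n_*\approx1.743\,d^{1/3}$. With $n\sim1.75\,d^{1/3}$, our estimator is consistent under every dependence allowed by (A1). With $n\sim1.5\,d^{1/3}$, it is consistent for Gaussian data, but no estimator is consistent under every such dependence. The Gaussian condition of Yata and Aoshima (2010a) requires $n/d^{2/3}\to\infty$ here.

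## APPENDIX

We write $\|\cdot\|_p$ for the $L^p$ norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes constants independent of $d$, and bounds are asserted for large $d$.

A sequence is *moderate* if it is $O(\ell^{B\ell})$ for some fixed $B$. It is *negligible* if it is $O(\ell^{-B\ell})$ for every fixed $B$. A moderate multiple of a negligible sequence is negligible. Since $\ell^2\log\ell=o(\log n)$, the sequence $n^{-c/\ell}$ is negligible for every $c>0$.

The method is equivariant under $x\mapsto cx$, $t\mapsto c^2t$. Until the proof of Theorem 3.1, we therefore take $\nu=1$. Then $\psi\le n$ and $\lambda_{k+1}=O(n^{-\delta})$. If $k\ge1$, also $\lambda_k\ge\rho\ge1+2\varepsilon$ for some fixed $\varepsilon>0$.

By (A1) and Minkowski's inequality, every fixed matrix $A$ satisfies

$$E|Ax|^4\le M(E|Ax|^2)^2.\tag{9}$$

Let $x'$ be an independent copy of $x$. Put $K(x,x')=\xi^T\xi'/\sqrt n$ and $s(x)=\xi^T\Gamma\xi/n$. Then

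$$E(K^2\mid x)=s(x),\quad E(K^4\mid x)\le Ms(x)^2,\quad Es=1-t^2,\quad Es^2\le M.\tag{10}$$

For any square-integrable function $g$, the Cauchy–Schwarz inequality gives

$$|E\{g(x)\xi\}|\le\lambda_{k+1}^{1/2}\|g\|_2.\tag{11}$$

We also use the following case of the inequality of Finner (1992). If the $g_i$ are functions of independent variables, and each variable enters at most two of them, then

$$\Big\|\prod_ig_i\Big\|_2\le\prod_i\|g_i\|_4.\tag{12}$$

**Lemma 1.** *With the norm taken over $x$ only, $\|\hat s-s\|_2=O_p(n^{-1/12})$. Moreover, $\hat\nu^2=1+o_p(1)$.*

**Proof.** Let $Y_i,Z_i,\Xi_i$ be the signal, score and noise matrices of $X_i$. Then

$$(I-Q)X_1^Tx=\Xi_1^T\xi+\Delta(x),\qquad \Delta(x)=(I-Q)Y_1^Ty-Q\Xi_1^T\xi.$$

We have $E\|\Xi_1^T\Gamma\Xi_1\|_F^2\le rMn^2+r^2n\lambda_{k+1}^2=O(rn^2)$. Since $Q$ has rank at most $b$,

$$E_x|Q\Xi_1^T\xi|^2=\mathrm{tr}(Q\Xi_1^T\Gamma\Xi_1)\le\sqrt b\,\|\Xi_1^T\Gamma\Xi_1\|_F=O_p(n\sqrt{br}).$$

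The other term of $\Delta$ is absent if $k=0$. If $k\ge1$, then $Z_2Z_2^T/b\to I_k$ in probability. When this matrix is invertible, put $c=Z_2^T(Z_2Z_2^T)^{-1}z$. Then $Y_2c=y$ and $(I-Q)X_1^TX_2c=0$, so

$$(I-Q)Y_1^Ty=-(I-Q)\Xi_1^T\Xi_2c.$$

Since $E\xi z^T=0$,

$$E\|\Xi_1^T\Xi_2Z_2^T\|_F^2=rb\,E(|z|^2\xi^T\Gamma\xi)\le kMrbn.$$

Thus $E_x|(I-Q)Y_1^Ty|^2=O_p(rn/b)$, and altogether $E_x|\Delta|^2/(rn)=O_p(n^{-1/6})$.

Put $g=|\Xi_1^T\xi|/\sqrt{rn}$. As $\Delta$ is linear in $x$, (9) gives $\|\sqrt{\hat s}-g\|_4=O_p(n^{-1/12})$. Given $x$, the variable $g^2$ is an average of $r$ independent terms with mean $s(x)$. By (10), $\|g^2-s\|_2=O_p(r^{-1/2})$ and $\|g\|_4=O_p(1)$. The first assertion now follows from $\|\hat s-g^2\|_2\le\|\sqrt{\hat s}-g\|_4\|\sqrt{\hat s}+g\|_4$. The second follows by Chebyshev's inequality applied to $X_3$. $\square$

We now condition on pilot samples satisfying $\|\hat s-s\|_2\le n^{-1/13}$ and $1/2\le\hat\nu^2\le2$. This event has probability tending to one, and the bounds below are uniform on it. Put

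$$w=\sqrt{2\ell},\qquad\eta=w\lambda_{k+1},\qquad\omega_*=(s+t^2+\hat\nu^2/\ell)^{-1/2}.$$

Then $\eta=O(n^{-\delta/2})$, and

$$\omega,\omega_*\le w,\quad\chi\le w\omega,\quad\omega_*^2s\le1,\quad E\omega^{-2}\to1,\quad|\omega-\omega_*|\le\omega\omega_*^2|\hat s-s|.\tag{13}$$

In particular,

$$E\{(\omega-\omega_*)^4s^2\}\le w^4n^{-2/13}.\tag{14}$$

Let $G=E(\omega yy^T)$ and $G_0=E(\chi yy^T)$. Define

$$e_p\{G^\ell(I_k+\zeta G_0)\}=\sum_q\Theta_{pq}\zeta^q,\qquad\Theta_p=\Theta_{p0},\qquad\Pi_p=\prod_{j\le\min(p,k)}\lambda_j.$$

Thus $\Theta_0=1$ and $\Theta_{k+1}=0$.

**Lemma 2.** *The following hold.*

(i) *$\Theta_p\ge C^{-\ell}\Pi_p^\ell$ for $p\le k$, and $\Theta_{p+1}\ge k^{-1}(1+\varepsilon)^\ell\Theta_p$ for $p<k$.*

(ii) *$0\le\Theta_{pq}\le\Theta_pe_q(\Lambda)$, and $\Theta_{kq}=\{1+o(1)\}\Theta_ke_q(\Lambda)$.*

**Proof.** By (7), (8) and (13), $G\succeq(1+\varepsilon)I$ and $G\succeq C^{-1}\Lambda$. The number $\Theta_p$ is the $p$th elementary symmetric function of the eigenvalues of $G^\ell$. Its largest term gives the first bound in (i). The second follows from $(p+1)\Theta_{p+1}\ge(k-p)(1+\varepsilon)^\ell\Theta_p$.

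By Markov's inequality, $P(\chi=0)=O(1/\ell)$. Hence (A1) gives $\{1-o(1)\}\Lambda\preceq G_0\preceq\Lambda$. In an orthonormal eigenbasis of $G_0$, with eigenvalues $g_j$,

$$e_p\{G^\ell(I+\zeta G_0)\}=\sum_{|B|=p}\det\{(G^\ell)_{BB}\}\prod_{j\in B}(1+\zeta g_j).$$

The minors are nonnegative and sum to $\Theta_p$. This proves (ii). $\square$

Consider a simple graph $H$ on a vertex set $V$ with $|V|\le(k+1)(\ell+1)$. Suppose that each component is an isolated vertex, a path with at least one edge, or a cycle of length at least $\ell$. A *monomial* on $H$ is a function

$$h=\prod_{i\in V}\omega_i(x_i)\varphi_i(x_i)\prod_{\{i,j\}\in H}\xi_i^T\xi_j,$$

where $0\le\omega_i\le\omega$, and $\varphi_i$ is a product of $2-\deg(i)$ coordinates of $z$.

For any function $h$ of $(x_i)_{i\in V}$, let $U(h)$ be its average over all assignments of distinct observations, among the $N$, to $V$. When each vertex is allotted to one of $J_0,\dots,J_\ell$, let $U'(h)$ be the average over the assignments that respect this allotment.

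We use the decomposition $h=\sum_{A\subseteq V}h^A$ of Hoeffding (1948), where

$$h^A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}E(h\mid x_B).$$

Here $\|h^A\|_2\le\|E(h\mid x_A)\|_2$, and copies of $h^A$ evaluated on different sets of observations are orthogonal.

**Lemma 3.** *The following hold uniformly over monomials.*

(i) *$\|U'(h)\|_2$ is moderate.*

(ii) *If $H$ has a path component, $\|U(h)\|_2$ is negligible.*

(iii) *Otherwise, write $h=h_1h_2$, with $h_1$ on the isolated vertices and $h_2$ on the cycles. Then $\|U(h)-E(h_1)U(h_2)\|_2$ is negligible.*

(iv) *If $H$ consists of cycles, $n^{-|V|/2}\|h-h^V\|_2$ and $\|U(h)-U(h^V)\|_2$ are negligible.*

**Proof.** Put $\beta(A)=n^{-|A|/2}\|E(h\mid x_A)\|_2$, and let $W$ be the set of vertices on cycles. We claim that $\beta(A)$ is moderate, and that it is negligible unless $H$ has no path component and $A=W$.

Integrating out a vertex $i$ of degree two produces the matrix

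$$\Omega_i=E(\omega_i\xi\xi^T)=\Gamma^{1/2}R_i\Gamma^{1/2},\qquad\|R_i\|\le w.$$

For a run of $\tau\ge0$ such vertices between two vertices of $A$, two applications of (9) give

$$\|\xi^T\Omega_1\cdots\Omega_\tau\xi'\|_4\le\sqrt M\,\|\Gamma R_1\Gamma\cdots R_\tau\Gamma\|_F\le\sqrt{Mn}\,\eta^\tau.\tag{15}$$

Integrating out an endpoint of a path produces a vector of length at most $w\lambda_{k+1}^{1/2}$, by (11).

The quantity $\beta(A)$ is a product over components. Consider a component with $p$ vertices, $a$ of which lie in $A$.

*Isolated vertex.* Its factor is at most $Cwn^{-a/2}$.

*Path.* If $a=0$, its factor is at most $w\eta$. If $a\ge1$, the conditional expectation is a product of $a$ weights, $a-1$ kernels as in (15), and two end functions. Each end function is a score or a linear form with $L^2$ norm at most $\eta$, so its $L^4$ norm is bounded. By (12), the factor is at most $(Cw)^an^{-1/2}$.

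*Cycle.* If $a\ge2$, (12) and (15) bound its factor by $(Cw)^a\eta^{p-a}$. If $a\le1$, use

$$|\xi^T\Omega_1\cdots\Omega_{p-1}\xi|\le w\eta^{p-2}ns(x).$$

The factor is then at most $Cw^2n\eta^{\ell-2}\le Cw^2\eta$, since $\ell\to\infty$.

These bounds prove the claim. For either $U$ or $U'$, two independent random assignments use the same set of observations on $A$ with probability at most $|A|!\,(C\ell/n)^{|A|}$. By orthogonality, $\|U(h^A)\|_2$ and $\|U'(h^A)\|_2$ are at most moderate multiples of $\beta(A)$.

Summing over the $2^{|V|}$ sets $A$ gives (i), (ii) and the second part of (iv). For (iii), apply the same argument to $h$ and $h_2$, and note that $h^W=E(h_1)h_2^W$. The first part of (iv) follows from $\|h-h^V\|_2\le\sum_{B\ne V}n^{|B|/2}\beta(B)$. $\square$

Lemma 3 gives only a moderate bound for cycles. The exact threshold needs a subexponential one.

**Lemma 4.** *If $H$ consists of $c\ge1$ cycles, then $\|U(h)\|_2\le C\ell^{c/2}$.*

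**Proof.** Let $L=|V|$. Orient the cycles, and write $i^+$ for the successor of $i$. Put

$$f_i=(\omega_i\omega_*/\omega)(x_i)\,K(x_i,x_{i^+}),\qquad f=\prod_{i\in V}f_i.$$

By (10) and (13),

$$E(f_i^2\mid x_i)\le1,\qquad E(f_i^4\mid x_i)\le M.\tag{16}$$

By (10) and (14), $\|f_i-\omega_i(x_i)K(x_i,x_{i^+})\|_4$ is negligible. Replacing one factor at a time and using (12), we find that $\|n^{-L/2}h-f\|_2$ is negligible. So is $\|n^{-L/2}h^V-f\|_2$, by Lemma 3(iv).

For a permutation $\pi$ of $V$, let $f_\pi$ be $f$ with its arguments permuted. Orthogonality and $N(N-1)\cdots(N-L+1)\sim n^L$ give

$$E\,U(h^V)^2=\{1+o(1)\}\sum_\pi E(ff_\pi)+o(1).\tag{17}$$

First consider the automorphisms of $H$, of which there are at most $c!(2L)^c=O(\ell^c)$. Let $\mathcal T$ be the integral operator with symmetric kernel $\omega_*(x)\omega_*(x')K(x,x')^2$. The inequality $2|ab|\le a^2+b^2$ and symmetry give

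$$|\langle g,\mathcal Tg\rangle|\le E\{g(x)^2\omega_*(x)^2K^2\}\le\|g\|_2^2,\qquad\mathrm{tr}\,\mathcal T^2\le E\{\omega_*(x)^4K^4\}\le M.$$

A cycle of length $p$ therefore contributes a factor at most $\mathrm{tr}\,\mathcal T^p\le M$ to $Ef^2$. Hence $|E(ff_\pi)|\le Ef^2\le M^c$, and the automorphisms contribute $O(\ell^c)$ to (17).

Since $L!$ is moderate, it remains to show that $E(ff_\pi)$ is negligible for every other $\pi$. On a cycle of length $p$,

$$\prod_i|f_i|^{4(p-1)/p}=\prod_i\Big(\prod_{j\ne i}f_j^4\Big)^{1/p}.$$

Each inner product runs along a directed path. Integrating backwards from its last vertex and using (16), we see that its mean is at most $M^{p-1}$. By Hölder's inequality, the left side has mean at most $M^{p-1}$. As $4(p-1)/p\ge3$, we obtain

$$\|f\|_3\le M^{L/4},\qquad\|ff_\pi\|_{3/2}\le M^{L/2}.$$

If $\pi$ is not an automorphism, some edge $\{i,i^+\}$ of $H$ is absent from the graph of $f_\pi$. Let $R=n^{1/(8L)}$. Let $\mathcal B$ be the event that one of the $2L-1$ factors of $ff_\pi$ other than $f_i$ exceeds $R$ in absolute value. By (16), $P(\mathcal B)\le2L/R^2$. Thus

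$$E(|ff_\pi|1_{\mathcal B})\le M^{L/2}(2L/R^2)^{1/3},$$

which is negligible.

The variable $ff_\pi1_{\mathcal B^c}$ is $f_i$ times the product of the other factors, each set to zero where it exceeds $R$ in absolute value. None of these other factors involves both $x_i$ and $x_{i^+}$. Given the remaining variables, the product therefore has the form

$$g_1(x_i)\,g_2(x_{i^+})\,K(x_i,x_{i^+}),\qquad\sup|g_1|\,\sup|g_2|\le wR^{2L}.$$

By (11), its conditional mean is at most $wR^{2L}\lambda_{k+1}n^{-1/2}=\eta n^{-1/4}$ in absolute value. This is negligible too. Now (17) and Lemma 3(iv) give the result. $\square$

**Lemma 5.** *Let $q=0$ and $1\le p\le k+1$, or let $p=k$ and $1\le q\le k$. There are constants $c_{pq}\to1$ and a negligible sequence $\iota_n$ such that*

$$\|c_{pq}^{-1}D_{pq}-\Theta_{pq}\|_2\le C\sum_{i=1}^p\sum_{j=0}^q\ell^{(i+j)/2}\,\Theta_{p-i,q-j}+\iota_n\Pi_p^\ell\Pi_q.$$

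**Proof.** Let $A_1,\dots,A_\ell$ each have $p$ observations as columns, and let $A_0$ have $q$. We call these matrices layers. Let $\mathcal W$ be the product of $\omega$ over layers $1,\dots,\ell$ and of $\chi$ over layer $0$. Define

$$\Phi_{pq}=\frac{\mathcal W}{(p!)^\ell q!}\ \Big\{\prod_{a=1}^{\ell-1}\det(A_a^TA_{a+1})\Big\}\det\begin{pmatrix}A_\ell^TA_1&A_\ell^TA_0\\-A_0^TA_1&0\end{pmatrix}.$$

The Cauchy–Binet formula expresses (5) as a weighted sum, over $p$-subsets of $J_1,\dots,J_\ell$, of cyclic products of determinants. The last of these is $\det\{A_\ell^T(I+\zeta S_0)A_1\}$. Write its matrix as the Schur complement of an identity block indexed by $J_0$, and expand along that block. Its coefficient of $\zeta^q$ is then a weighted sum of the bordered determinants above, over $q$-subsets of $J_0$. With $(n')_p$ denoting the falling factorial, this gives

$$T_{pq}=c_{pq}U'(\Phi_{pq}),\qquad c_{pq}=\{(n')_p\}^\ell\,(n')_q\big/(n')^{p\ell+q}\to1.\tag{18}$$

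Split each of the $\ell$ matrices in $\Phi_{pq}$ according to $x^Tx'=y^Ty'+\xi^T\xi'$. Its determinant is a signed sum of products of a signal minor and the complementary noise minor. Let $Y_a$ now denote the signal of layer $a$.

By Cauchy–Binet, a minor of $Y_a^TY_{a+1}$ is a signed sum of boundedly many terms. Each term is a product of at most $p$ of $\lambda_1,\dots,\lambda_k$ with distinct indices, times one score for each row and each column. Since $\lambda_k\ge1$, its coefficient is at most $\Pi_p$. For $q\ge1$, the bordered signal matrix equals, up to signs of rows,

$$[Y_\ell,Y_0]^T[Y_1,Y_0]-[0,Y_0]^T[0,Y_0].$$

The second matrix has rank at most $q$. The minors therefore have a similar expansion, with coefficients at most $\Pi_k\Pi_q$.

Each observation indexes exactly one row and one column among the $\ell$ matrices. Expand the noise minors over permutations, and direct each resulting edge from its row to its column. Every vertex has in-degree and out-degree at most one, and every cycle meets all of the layers $1,\dots,\ell$. Also $\chi/w\le\omega$. Thus $\Phi_{pq}$ is a linear combination of a moderate number of monomials, with coefficients at most $w^q\Pi_p^\ell\Pi_q$ in absolute value.

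By Lemma 3(i), $\|T_{pq}\|_2$ is at most a moderate multiple of $\Pi_p^\ell\Pi_q$. Given the data, the mean of $T_{pq}$ over the random groups is $c_{pq}U(\Phi_{pq})$. Hence

$$\|D_{pq}-c_{pq}U(\Phi_{pq})\|_2\le n^{-1/2}\|T_{pq}\|_2,$$

which is within the stated error.

Suppose that an observation enters a signal minor as a row and a noise minor as a column, or conversely. Then it is the endpoint of a path. By Lemma 3(ii), all such terms of $U(\Phi_{pq})$ are within the stated error.

Each remaining product of minors is specified by its set of noise observations. This set has a common size $i$ in layers $1,\dots,\ell$, and some size $j$ in layer $0$. There are $\binom pi^\ell\binom qj$ such sets, and each contributes

$$\pm\Big\{\binom pi^\ell\binom qj\Big\}^{-1}\Phi^y_{p-i,q-j}\,\Phi^\xi_{ij}.$$

The superscripts mean that $y$ or $\xi$ replaces $x$ in the determinants, with the weights unchanged. The two factors use disjoint observations.

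By Lemma 3(iii), we may replace $\Phi^y_{p-i,q-j}$ by its mean. That mean is $\Theta_{p-i,q-j}$. To see this, apply the algebraic identity in (18) to $y$, hold the distribution, the weights and $\ell$ fixed, and let the group size tend to infinity. The law of large numbers applies to both sides.

The term $i=j=0$ gives $\Theta_{pq}$, and $\Phi^\xi_{0j}=0$ for $j\ge1$. For $i\ge1$, the function $\Phi^\xi_{ij}$ is $w^j/\{(i!)^\ell j!\}$ times a signed sum of at most $(i!)^{\ell-1}(i+j)!$ monomials. The graph of each consists of at most $i$ cycles. Lemma 4 gives $\|U(\Phi^\xi_{ij})\|_2\le C\ell^{(i+j)/2}$, which completes the proof. $\square$

**Proof of Theorem 2.1.** Lemmas 2(i) and 5 give

$$D_p=\{1+o_p(1)\}\Theta_p\quad(p\le k),\qquad D_{k+1}=O_p(\ell^{1/2}\Theta_k).$$

For $p<k$, the ratio $\Theta_{p+1}/\Theta_p$ grows at least exponentially in $\ell$. With probability tending to one, therefore, $D_{p+1}>\ell D_p$ for all $p<k$ and $D_{k+1}\le\ell D_k$. $\square$

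**Proof of Theorem 2.2.** Since $\lambda_k\ge1$, we have $e_{q-j}(\Lambda)\le C\Pi_q\le Ce_q(\Lambda)$ for $j\le q\le k$. Lemmas 2 and 5 then give

$$D_{kq}/D_k=\{1+o_p(1)\}e_q(\Lambda).$$

On $\{\hat k=k\}$, the polynomial in Step 3 divided by $D_k$ thus differs from $\prod_j(\zeta-\lambda_j)$ by at most $o_p(1)\prod_j(|\zeta|+\lambda_j)$, uniformly in complex $\zeta$.

Fix $\tau\in(0,1)$ and consider the union of the discs $|\zeta-\lambda_j|<\tau\lambda_j$. On its boundary, $|\zeta|+\lambda_j\le(1+2/\tau)|\zeta-\lambda_j|$ for every $j$. By Rouché's theorem, with probability tending to one the two polynomials have equally many roots in each component. Within a component, moduli differ by a factor at most $\{(1+\tau)/(1-\tau)\}^k$. Different components have disjoint ranges of moduli. Letting $\tau\downarrow0$ proves the theorem. $\square$

**Proof of Corollary 2.2.** Here $\omega_*$ is independent of $y$. Jensen's inequality gives $E\omega_*\ge(E\omega_*^{-2})^{-1/2}=1-o(1)$, and (13) gives $\|\omega-\omega_*\|_2\to0$. By (A1), $G\succeq\{1-o(1)\}\Lambda$. Condition (6) was used only to obtain $\lambda_k\ge1$ and the two lower bounds on $G$ in Lemma 2. These now follow from $\liminf\lambda_k/\nu>1$. $\square$

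**Proof of Theorem 3.1.** We return to the original scale. Let $u_1,\dots,u_d$ be the standard basis, and put $\Gamma=\sum_{i>k}\lambda_iu_iu_i^T$. Take $z\sim F$ and $g\sim N(0,\Gamma)$ independently. For a vector of signs $\epsilon=(\epsilon_i)_{i>k}$, put

$$\sigma=|z_k|^{2/3}/\sqrt\mu,\qquad\lambda_*=\lambda_k-\lambda_{k+1},\qquad v_\epsilon=\psi^{-1/2}\sum_{i>k}\epsilon_i\lambda_iu_i.$$

Then $E\sigma^2=1$ and $|v_\epsilon|=1$. Let $P_0$ and $P_\epsilon$ be the laws of

$$x^0=\sum_{j<k}\sqrt{\lambda_j}\,z_ju_j+\sigma g\qquad\text{and}\qquad x^\epsilon=x^0+\sqrt{\lambda_*}\,z_kv_\epsilon.$$

A linear form of either vector is the sum of a linear form of $z$ and an uncorrelated linear form of $\sigma g$. Each has kurtosis bounded in terms of $F$. Hence (A1) holds, and $P_0\in\mathcal P_0$.

Under $P_\epsilon$, the last $d-k$ coordinates have covariance $\Gamma+\lambda_*v_\epsilon v_\epsilon^T$. Its largest eigenvalue lies in $[\lambda_*,\lambda_k]$, and the others interlace those of $\Gamma$. Its leading unit eigenvector $v$ satisfies $(v^Tv_\epsilon)^2\ge1-\lambda_{k+1}/\lambda_*\to1$. With the sign of $v$ suitably chosen, the corresponding score converges to $z_k$ in $L^2$. Thus $P_\epsilon\in\mathcal P_1$ for every sequence of sign vectors.

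Draw $\epsilon$ uniformly, once for the whole sample. Reveal $z_1,\dots,z_{k-1}$ and $|z_k|$ for each observation. This information has the same law under both hypotheses, and we condition on it. Observations with $z_k=0$ carry no further information.

For every other observation $j$, divide the last $d-k$ coordinates by $\sigma_j$. The result is $g_j$ under $P_0$, and $g_j+\tau_jb_jv_\epsilon$ under $P_\epsilon$. Here the $\tau_j$ are independent uniform signs, and $b_j=(\lambda_*\mu)^{1/2}|z_{kj}|^{1/3}$.

Let $\mathcal L$ be the conditional likelihood ratio of the mixture. With primes denoting independent copies, Gaussian integration on the range of $\Gamma$ gives

$$E_0\mathcal L^2=E\exp\Big(R\sum_{i>k}\epsilon_i\epsilon_i'\lambda_i/\psi\Big),\qquad R=\sum_{j=1}^nb_j^2\tau_j\tau_j'.$$

Put $B=\sum_jb_j^4/\psi$, and let $g_0$ be an independent standard normal variable. If $B<1$, two applications of $\cosh a\le e^{a^2/2}$ give

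$$E_0\mathcal L^2\le Ee^{R^2/(2\psi)}=Ee^{g_0R/\sqrt\psi}\le Ee^{Bg_0^2/2}=(1-B)^{-1/2}.$$

The two conditional error probabilities of any test sum to at least $E_0\min(1,\mathcal L)$. By the Cauchy–Schwarz and Hölder inequalities,

$$E_0\min(1,\mathcal L)\ge\tfrac12(E_0\sqrt{\mathcal L})^2\ge\frac1{2E_0\mathcal L^2}\ge\tfrac12\sqrt{1-B}.$$

The law of large numbers gives $B=\{1+o_p(1)\}n/n_*$. Average over the revealed information, and for each $d$ choose an $\epsilon$ that maximizes $P_\epsilon(\tilde k\ne k)$. This defines the required $P_1$. $\square$

**Proof of Corollary 3.1.** Part (II) follows from Theorem 3.1.

For (I), let $\rho_F$ be (3) computed with $y=\Lambda^{1/2}z$ and $z\sim F$. In $\mathcal P_0$, where $k-1$ replaces $k$, the minimum in (3) is over a smaller set, so $\rho\ge\rho_F$. In $\mathcal P_1$, the functions $u\mapsto\|u^Tz\|_{4/3}$ are 1-Lipschitz and, by (8), bounded away from zero on the unit sphere. They converge pointwise by uniform integrability, and hence uniformly on the sphere. Thus $\rho/\rho_F\to1$.

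If $F$ is spherically symmetric, then $\rho_F=\lambda_k\mu^{3/2}$. Otherwise, sign symmetry, the triangle inequality and (8) give, for every unit vector $u$,

$$\|u^Ty\|_{4/3}^2\ge\max\{C^{-1}\lambda_{k-1}(1-u_k^2),\ \lambda_k\mu^{3/2}u_k^2\}.$$

Since $\lambda_{k-1}/\lambda_k\to\infty$, this yields $\rho_F\ge\{1-o(1)\}\lambda_k\mu^{3/2}$.

In both classes, (A2) holds, $t=o(\lambda_k)$, and the squared noise eigenvalues sum to at most $\psi$. Hence $\liminf n/n_*>1$ implies (6), and Theorems 2.1 and 2.2 apply. $\square$

## BIBLIOGRAPHY

Alon, N., Yuster, R., Zwick, U. (1995). Color-coding. *J. ACM* 42: 844–856.

Baik, J., Ben Arous, G., Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Prob.* 33: 1643–1697.

Baik, J., Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. *J. Mult. Anal.* 97: 1382–1408.

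Bao, Z., Cheong, K. M., Li, Y., Qiu, J. (2026). Spike estimation from heteroscedastic noise via random splitting. arXiv:2609.11169.

Ding, J., Hopkins, S. B., Steurer, D. (2020). Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. arXiv:2008.13735.

Dinh, T. H., Le, C. T., Ho, M. T. (2026). Spectral reduction of sample covariance matrices and applications to principal component analysis. arXiv:2612.16989.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Prob.* 20: 1893–1901.

Guionnet, A., Ko, J., Krzakala, F., Zdeborová, L. (2022). Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19: 293–325.

Hong, D., Yang, F., Fessler, J. A., Balzano, L. (2023). Optimally weighted PCA for high-dimensional heteroscedastic data. *SIAM J. Math. Data Sci.* 5: 222–250.

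Kong, W., Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45: 2218–2247.

Landa, B., Strino, F., Parisi, F., Li, R., Kluger, Y. (2026). Blind noise equalization for large data matrices under general variance profiles. arXiv:2611.08784.

Li, Y., Nguyen, H. L., Woodruff, D. P. (2014). On sketching matrix norms and the top singular vector. In *Proc. 25th ACM–SIAM Symposium on Discrete Algorithms*: 1562–1581.

Mossel, E., Neeman, J., Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162: 431–461.

Onatski, A., Moreira, M. J., Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41: 1204–1231.

Perry, A., Wein, A. S., Bandeira, A. S., Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.* 46: 2416–2451.

Yata, K., Aoshima, M. (2010a). Intrinsic dimensionality estimation of high-dimension, low sample size data with d-asymptotics. *Commun. Statist. Theory Meth.* 39: 1511–1521.

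Yata, K., Aoshima, M. (2010b). Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. *J. Mult. Anal.* 101: 2060–2077.

Yata, K., Aoshima, M. (2013). PCA consistency for the power spiked model in high-dimensional settings. *J. Mult. Anal.* 122: 334–354.
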